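# The Price of Impartial Introspective Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several announced forecasts would each come true, the forecaster chooses the future. How much data does it take to choose by a neutral rule? We study this in Michael's model of introspective forecasting, with deterministic dynamics from a given class of at most $2^B$ candidates, forecasts in $\{0,\dots,n\}^k$, and responses obeying a discrete form of continuity. For fixed $k\ge2$, large $n$, $B\ge C_k\log n$, and expected error $\varepsilon\le1/6$, accuracy alone takes $\Theta(B/\varepsilon)$ trials. The cost becomes $\Theta(n^{k-1}B/(\varepsilon\log n))$ if the distribution of the forecast must be nearly the same for all classes that contain the truth. It becomes $\Theta(n^kB/(\varepsilon\log n))$ if that distribution must be nearly uniform over the self-fulfilling forecasts. We also construct worlds in which whoever supplies the class can steer any accurate learner that uses $o(n^{k-1}B/\log n)$ trials into any box of a fixed partition of the grid, while supplying only classes that contain the truth. All bounds count trials, not computation.

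## 1 Introduction

A published poll changes the vote that it predicts. If voters respond continuously, some published forecast is nonetheless correct [Grunberg and Modigliani, 1954; Simon, 1954]. There may be several, and the pollster then has a say in the result.

Michael [2015] formalized the learning of such forecasts. He gave a general learner based on randomized trials, and proved that without further structure the cost must grow linearly in the number of possible forecasts, or *labels*. He proposed two improvements for future work. One is to exploit structure in the labels to make this dependence sub-linear, or even logarithmic. The other is to prevent manipulation through *unbiased* learners, which choose uniformly among accurate hypotheses.

We show that, for continuous responses in two or more dimensions, logarithmic dependence is incompatible with unbiasedness. It is also incompatible with every other way of choosing that depends only on the world. Our contributions are as follows.

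*(i)* We define *impartiality*, which asks that the forecast not depend on which correct class of models the learner holds (cf. Definition 2).

*(ii)* We construct worlds in which the choice of a small correct class dictates the outcome, unless the number of trials is polynomial in the number of labels (cf. Theorem 1).

*(iii)* We determine the trial complexity of impartial and of unbiased learning, up to constant factors, in every fixed dimension (cf. Theorem 2).

*(iv)* We determine, up to a logarithmic factor, how much it helps if all forecasters share a common superclass of models (cf. Theorem 3).

## 2 Overview

We first describe the question, the construction, and the closest earlier work.

### 2.1 Introspective Forecasting

A learner sees a state, announces a label, and sees the state that results. Each state thus has a *response function*, which sends the announced label to the realized one. The correct forecasts are its fixed-points. The learner is given a class $\mathcal T$ that contains the true dynamics, and is allowed a cost polynomial in $\log|\mathcal T|$.

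Suppose that $|\mathcal T|\le2^B$ and that fixed-points always exist. With label set $\mathcal L$, Michael's schema applied to a consistent learner uses $O(|\mathcal L|B/\varepsilon)$ trials at constant confidence. We ask how much of the factor $|\mathcal L|$ can be removed.

### 2.2 Choosing Among Fixed-Points

For continuous responses, a standard halving argument removes the whole factor (cf. Proposition 1). However, the halving learner follows a vote among the members of $\mathcal T$. The future that it brings about therefore depends on which *false* models the forecaster entertained. Michael's schema, in contrast, aims at the lexicographically first fixed-point, which is a property of the world.

One might hope for a rule that depends only on the world and is also cheap to learn. To exclude all such rules at once, we compare a learner with itself on two classes that both contain the truth. The rule may be randomized, and may depend on the entire dynamics and on the distribution of states.

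### 2.3 Hiding Fixed-Points

We build a response function that has several *decoys*. Each decoy has all its fixed-points in one prescribed region. Given any one decoy, the truth is a small random modification of it, drawn from a short list. A learner that is handed this list sees responses that match the decoy for a long time. The only fixed-points it can find are those of the decoy.

### 2.4 Performative Prediction

Forecasts that affect their targets are now studied as performative prediction [Perdomo *et al.*, 2020]. Perdomo [2025] shows that randomized, performatively multicalibrated forecasts can be learned efficiently, and that they can be poor equilibria. Anagnostides *et al.* [2026] study the computational hardness of reaching stable points.

The choice among fixed-points has been treated as a matter of incentives by Oesterheld *et al.* [2023]. Heitzig [2026] proposes to remove the choice through a canonical set-valued report. Our question is the statistical cost of removing it from point forecasts. Impartiality is also related to replicability [Impagliazzo *et al.*, 2022], which varies the sample where we vary the class.

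### 2.5 Query Complexity

Finding a discrete Brouwer fixed-point on a $k$-dimensional grid takes $\Theta(n^{k-1})$ queries for fixed $k\ge2$, even with randomization [Hirsch *et al.*, 1989; Chen and Deng, 2008; Chen and Teng, 2007]. These bounds do not answer our question. By Proposition 1, their hard classes must have $B=\Omega(n^{k-1})$, so they give only $\Omega(B)$ trials. Our lower bound of $\Omega(n^{k-1})$ holds already for $B=O(\log n)$.

The closest technique is *critical block sensitivity* [Huynh and Nordström, 2012; Göös and Pitassi, 2014]. From it we take the idea of reaching one instance with several solutions from different instances with a unique solution. Göös and Rubinstein [2018] bound this measure for End-of-Line on butterfly graphs, up to polylogarithmic factors, and pass to Brouwer functions of growing dimension. Like them, we route paths through random intermediate points [Valiant and Brebner, 1981].

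Our construction works in each fixed dimension $k\ge2$ and loses no logarithmic factor. It also places the solutions of the decoys in prescribed regions. The absence of loss makes our bounds tight, and the prescribed regions permit steering.

## 3 Framework

Fix a finite label set $\mathcal L$. A ***frame*** consists of a finite state set $\mathcal S$, a recorder $\lhd:\mathcal S\times\mathcal L\to\mathcal S$, and a feature $f:\mathcal S\to\mathcal L$. Under dynamics $t:\mathcal S\to\mathcal S$, the response function of state $s$ is
$$r_s(l)=f(t(s\lhd l)).$$
We write $\mathrm{Fix}(r)$ for the set of fixed-points of $r$, $\mathrm{TV}$ for total variation distance, and $\log$ for the logarithm in base 2.

A ***promise*** $\mathcal R$ is a set of functions $\mathcal L\to\mathcal L$, each of which has a fixed-point. A class of dynamics is ***admissible*** if all response functions of all its members lie in $\mathcal R$. A promise is ***pairwise*** if it contains every function that agrees, on each pair of labels, with some member of the promise.

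**Definition 1 (Continuous Responses).** *Let $\mathcal L=\{0,\dots,n\}^k$. The set $\mathcal C_{k,n}$ consists of the functions $r:\mathcal L\to\mathcal L$ such that*
$$(r(x)_i-x_i)(r(y)_i-y_i)\ge0$$
*for every coordinate $i$ and all labels $x,y$ with $\|x-y\|_\infty\le1$.*

These are the *direction-preserving* maps of Iimura *et al.* [2005]: adjacent forecasts are never pushed in opposite directions. To see that they have fixed-points, let $\tilde r$ be the multilinear interpolation of $r$. Within a unit cube the displacements have compatible signs, so $\|\tilde r(x)-x\|_1\ge1$ unless some vertex of the cube is fixed. Brouwer's theorem then gives a fixed vertex. Thus $\mathcal C_{k,n}$ is a promise, and it is pairwise by definition.

A ***learner*** receives a frame and an admissible class $\mathcal T$. Nature holds some $t\in\mathcal T$ and a distribution $\mathcal D$ on states. In each of $m$ ***trials***, the learner sees an independent state $s\sim\mathcal D$, announces a label $l$, and sees $t(s\lhd l)$. It then returns a hypothesis $h:\mathcal S\to\mathcal L$.

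This is the protocol of Michael [2015, Definition 4], without computational restrictions. In particular, the learner may use a different algorithm for each class. For given $t$ and $\mathcal D$, let $\mu_{\mathcal T}(s)$ be the distribution of $h(s)$ over the randomness of training.

**Definition 2 (Accuracy, Impartiality, Unbiasedness).** *Fix $\mathcal R$, $B\ge1$, and $\varepsilon>0$. Each condition below is required for every frame, all admissible classes $\mathcal T,\mathcal T'$ of size at most $2^B$, every $t\in\mathcal T\cap\mathcal T'$, and every $\mathcal D$. A learner is:*

*(i) **accurate** if $\Pr[h(s)\notin\mathrm{Fix}(r_s)]\le\varepsilon$, over training and a fresh $s\sim\mathcal D$;*

*(ii) **impartial** if it is accurate and $\mathbb E_{s\sim\mathcal D}\,\mathrm{TV}(\mu_{\mathcal T}(s),\mu_{\mathcal T'}(s))\le\varepsilon$;*

*(iii) **unbiased** if $\mathbb E_{s\sim\mathcal D}\,\mathrm{TV}(\mu_{\mathcal T}(s),\mathrm{Uniform}(\mathrm{Fix}(r_s)))\le\varepsilon/2$.*

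*The least numbers of trials that suffice are denoted $m_{\rm acc}\le m_{\rm imp}\le m_{\rm unb}$.*

Condition *(iii)* is a state-by-state version of Michael's proposal. His literal proposal is to draw $h$ uniformly from all $(1-\varepsilon)$-accurate hypotheses. That distribution does not depend on $\mathcal T$, so such a learner is impartial, and our lower bounds on $m_{\rm imp}$ apply to it.

All our lower bounds use the ***product frame*** with parameters $d\ge1$ and $p\in(0,1]$:
$$\mathcal S=\{0,\dots,d\}\times\mathcal L,\qquad (i,l')\lhd l=(i,l),\qquad f(i,l)=l.$$
Fix a function $r^0\in\mathcal R$ and a label $l_0$. A tuple $(r^1,\dots,r^d)\in\mathcal R^d$ defines the dynamics $t(i,l)=(i,r^i(l))$, and every set of such tuples is admissible. Write $s_i=(i,l_0)$. The distribution $\mathcal D$ gives probability $p/d$ to each of $s_1,\dots,s_d$, and the rest to $s_0$. A trial at $s_i$ reveals one value of $r^i$.

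Our baseline is an application of halving [Littlestone, 1988], in the style of certificate arguments for query learning [Hegedűs, 1995]. We claim no novelty for the argument.

**Proposition 1 (Cost of Accuracy).** *For every pairwise promise, $m_{\rm acc}\le\lceil B/\varepsilon\rceil$. For $\mathcal C_{k,n}$ with $n\ge1$ and $\varepsilon\le1/6$, also $m_{\rm acc}\ge\lfloor B\rfloor/(9\varepsilon)$.*

*Proof.* Let $V\subseteq\mathcal T$ be the set of dynamics consistent with the trials so far. Define $h_V(s)$ as follows. If at some label no response is given by more than half of $V$, choose that label. Otherwise the majority responses form a function $\hat r$. Any two majorities intersect, so $\hat r\in\mathcal R$. Choose a fixed-point of $\hat r$.

Announce $h_V(s)$ in each trial. Every incorrect forecast at least halves $V$, so there are at most $B$ of them. Return the hypothesis used in a uniformly random trial. Its expected error is at most $B/m$.

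For the lower bound, use the product frame with $d=\lfloor B\rfloor$ and $p=6\varepsilon$. Choose each $r^i$ independently and uniformly from two constant functions. State $s_i$ is unseen with probability at least $1-mp/d$. Hence $\varepsilon\ge(p/2)(1-mp/d)$, which gives the claim. □

A ***selection rule with $q$ probes*** is a possibly randomized algorithm $\sigma$ that evaluates any $r\in\mathcal R$ on at most $q$ labels and returns $\sigma(r)\in\mathrm{Fix}(r)$. The next bound uses halving with an unbalanced threshold, a device also familiar from query learning [Hegedűs, 1995]. It will show that our lower bounds are tight.

**Proposition 2 (Following a Selection Rule).** *Given a selection rule $\sigma$ with $q\ge2$ probes, $\lceil4qB/(\varepsilon\log q)\rceil$ trials suffice to ensure $\Pr[h(s)\ne\sigma(r_s)]\le\varepsilon/2$. This number therefore bounds $m_{\rm imp}$. With $q=|\mathcal L|\ge2$, it bounds $m_{\rm unb}$.*

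*Proof.* Draw the coins of $\sigma$ at the start, and condition on them. Let $\theta=(\ln q)/q<1/2$, and maintain $V$ as above. On state $s$ there are two cases.

Suppose that at some label every response is given by at most $(1-\theta)|V|$ members of $V$. Announce that label, and define $h_V(s)$ arbitrarily. Then $\ln|V|$ falls by at least $\theta$.

Otherwise, each label $l$ has a response $\hat r(l)$ given by more than $(1-\theta)|V|$ members. Run $\sigma$ on $\hat r$ for at most $q$ probes, and let $h_V(s)$ be its output, or any label if there is none. Announce a uniformly random probed label, or any label if none was probed.

In this second case, if $h_V(s)\ne\sigma(r_s)$, then $r_s$ and $\hat r$ differ on some probed label. It is announced with probability at least $1/q$, and $\ln|V|$ then falls by at least
$$\ln(1/\theta)=\ln q-\ln\ln q\ge(\ln q)/2.$$

In both cases, whenever $h_V(s)\ne\sigma(r_s)$, the expected fall is at least $\theta/2$. The total fall is at most $B\ln2$. So the hypothesis of a uniformly random trial disagrees with $\sigma$ with probability at most $2qB/(m\log q)\le\varepsilon/2$.

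Impartiality follows by the triangle inequality. For unbiasedness, let $\sigma$ probe every label and return a uniformly random fixed-point. □

## 4 Learnability

We now formalize the decoys of Section 2.3.

**Definition 3 (Disguise).** *A $(Q,\Delta)$-**disguise** consists of a random function $r\in\mathcal R$ and jointly distributed, finite-valued **views** $v_1,\dots,v_J$. Each view $v_j$ determines a **decoy** $u_j\in\mathcal R$. We require that:*

*(i) the sets $\mathrm{Fix}(u_1),\dots,\mathrm{Fix}(u_J)$ are always pairwise disjoint;*

*(ii) for every $j$ and every value of $v_j$, the decoy $u_j$ and the possible values of $r$ form a list of at most $\Delta$ functions;*

*(iii) for every $j$, every value of $v_j$, and every label $l$,*
$$\Pr[r(l)\ne u_j(l)\mid v_j]\le1/Q.$$

Take $d$ independent copies of a disguise, indexed by superscripts. In the product frame, let $t$ be given by $(r^1,\dots,r^d)$. Let $\mathcal T_j$ be the product of the lists determined by $v_j^1,\dots,v_j^d$. Every $\mathcal T_j$ is admissible, contains $t$, and has size at most $\Delta^d$.

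**Lemma 1 (Disguises Defeat Impartiality).** *If a learner is given $\mathcal T_j$ and uses $m$ trials, then for each $i\ge1$, over the disguises and training,*
$$\Pr\big[h(s_i)\in\mathrm{Fix}(r^i)\setminus\mathrm{Fix}(u^i_j)\big]\le\gamma:=\frac{1+mp/d}{Q}.\tag{1}$$
*If $J\ge2$, $Q\ge8$, $\varepsilon\le1/6$, and $d\log\Delta\le B$, then $m_{\rm imp}\ge dQ/(48\varepsilon)$.*

*Proof.* Condition on the views $v^1_j,\dots,v^d_j$, the functions $r^{i'}$ for $i'\ne i$, the training states, and the learner's coins. Under this conditioning, $r^i$ has its distribution given $v^i_j$.

Consider the run of the learner in which $r^i$ is replaced by $u^i_j$. This run is determined by the conditioning. Let $A$ consist of the labels that it announces at $s_i$, together with its final forecast for $s_i$.

By Definition 3*(iii)*, $r^i$ and $u^i_j$ agree on $A$ except with probability at most $|A|/Q$. When they agree, the real run is identical to this one, and $h(s_i)$ is fixed by $r^i$ only if it is fixed by $u^i_j$. Since $\mathbb E|A|\le1+mp/d$, we obtain (1).

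Now take an impartial learner and $p=6\varepsilon$. For a fixed outcome of the disguises, let $a^i_j$ be the mass that $\mu_{\mathcal T_j}(s_i)$ gives to $\mathrm{Fix}(u^i_j)$. By disjointness,
$$\mathrm{TV}(\mu_{\mathcal T_1}(s_i),\mu_{\mathcal T_2}(s_i))\ge a^i_1+a^i_2-1.$$
Accuracy and (1) give $\mathbb E\,\frac pd\sum_ia^i_j\ge p-\varepsilon-p\gamma$. Impartiality therefore gives $\varepsilon\ge p-2\varepsilon-2p\gamma$, so $\gamma\ge1/4$. Hence $mp/d\ge Q/4-1\ge Q/8$. □

A simple example shows that the gap between Propositions 1 and 2 can be attained in full. It adapts the three-solution symmetry of Göös and Pitassi [2014].

**Proposition 3 (Largest Possible Gap).** *Let $K=|\mathcal L|\ge17$ be odd, and let $\mathcal R$ be the set of involutions of $\mathcal L$. For $B\ge\log K$ and $\varepsilon\le1/6$,*
$$m_{\rm acc}\le\lceil B/\varepsilon\rceil\qquad\text{and}\qquad m_{\rm imp}=\Theta\!\left(\frac{KB}{\varepsilon\log K}\right).$$

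*Proof.* Fixed-points exist by parity, and being an involution is a pairwise condition. The upper bounds follow from Propositions 1–2.

Draw $r$ uniformly among the involutions with exactly three fixed-points, and order these points at random. Let $v_j=u_j$ be obtained from $r$ by keeping the $j$-th point fixed and swapping the other two. Given $u_j$, the function $r$ results from undoing a uniformly random one of its $(K-1)/2$ swaps. This is a $((K-1)/2,K)$-disguise. Apply Lemma 1 with $d=\lfloor B/\log K\rfloor$. □

For continuous responses we build the disguise from flows. Divide $[0,\nu]^k$ into closed unit ***cells***, indexed by $\{0,\dots,\nu-1\}^k$, and let $o$ be the cell at the origin. A ***flow*** is an antisymmetric integer function $\varphi$ on ordered pairs of cells that share a facet. Its divergence is $\operatorname{div}\varphi(x)=\sum_y\varphi(x,y)$.

A label $l$ corresponds to the point $\nu l/n$. This point lies in the cell $c(l)$ with coordinates $\min\{\lfloor\nu l_i/n\rfloor,\nu-1\}$.

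Encoding paths as Brouwer functions goes back to Hirsch *et al.* [1989]. We need a version in which paths may cross and overlap. It uses the classical fact that, for $k\ge2$, degree identifies $\pi_{k-1}(\mathbb R^k\setminus\{0\})$ with $\mathbb Z$ [Hatcher, 2002]. In particular, a nowhere-zero map of degree zero from the boundary of a cell to $\mathbb R^k$ has a nowhere-zero extension to the cell.

**Lemma 2 (From Flows to Responses).** *For $k\ge2$ and $\beta\ge1$ there is a constant $M$ with the following property. Whenever $n\ge M\nu$, one can assign a function $r_\varphi\in\mathcal C_{k,n}$ to every flow with $|\varphi|\le\beta$, so that:*

*(i) $r_\varphi(l)$ depends only on $l$ and on the flow through the facets of $c(l)$;*

*(ii) if $r_\varphi(l)=l$, then $\operatorname{div}\varphi(c(l))\ne\mathbf 1[c(l)=o]$.*

*Proof.* We construct a continuous field $F:[0,\nu]^k\to\mathbb R^k$ and then round it.

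Start from $F^0(z)_i=\min\{z_i-\frac12,\frac12\}$. This field vanishes only at the center of $o$, and has degree $\mathbf 1[x=o]$ on the boundary of cell $x$. Up to translation, its restriction to cell $x$ depends only on which coordinates of $x$ are zero.

Consider the facet between cells $x$ and $y=x+e_i$. Alter $F^0$ in the relative interior of this facet, keeping it nowhere zero, so that the degree on the boundary of $x$ falls by $\varphi(x,y)$. This is done by adding the corresponding element of $\pi_{k-1}(\mathbb R^k\setminus\{0\})$ inside a small disk. The two cells orient the facet oppositely, so the degree on the boundary of $y$ falls by $\varphi(y,x)$.

Fix one such alteration for each direction, each restriction of $F^0$ to a facet, and each flow value. Make no alteration when the flow is zero, or on outer facets, which we regard as carrying zero flow. The degree on the boundary of cell $x$ is now
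$$\mathbf 1[x=o]-\operatorname{div}\varphi(x).$$

Up to translation, only finitely many maps occur on cell boundaries, and they come from a list that depends only on $k$ and $\beta$. Fix a continuous extension of each to the cell, nowhere zero if the degree is zero. This defines $F$.

By finiteness and compactness, there is $\tau>0$ such that $\|F\|_\infty>\tau$ on all cells of degree zero. There is also $M\ge2$ such that, within any cell, $F$ changes by at most $\tau$ over distance $1/M$, both measured in the maximum norm. The constants $\tau$ and $M$ depend only on $k$ and $\beta$. For two points at distance at most $1/M$ in different cells, some point common to both cells lies within $1/M$ of each. So $F$ changes by at most $2\tau$ between them.

With $z=\nu l/n$, define
$$r_\varphi(l)_i=\begin{cases}l_i-1&\text{if }F(z)_i>\tau,\\ l_i+1&\text{if }F(z)_i<-\tau,\\ l_i&\text{otherwise.}\end{cases}$$
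We have $F(z)_i=-\frac12$ when $z_i=0$, and $F(z)_i=\frac12$ when $z_i=\nu$. Hence $r_\varphi$ maps $\mathcal L$ into $\mathcal L$. Adjacent labels give points within distance $\nu/n\le1/M$, so they cannot move in opposite directions.

Property *(i)* holds by construction. Property *(ii)* holds because some coordinate moves whenever $c(l)$ has degree zero. □

For an integer $g\ge2$, split the labels into $J=g^k$ ***boxes*** $Z_1,\dots,Z_J$, according to the values of $\min\{\lfloor gl_i/n\rfloor,g-1\}$ for $i=1,\dots,k$. The next lemma is our main construction.

**Lemma 3 (A Decoy in Every Box).** *For $k,g\ge2$ there are constants $c_0,c_1>0$ with the following property. For every integer $w$ with $1\le w\le c_0n$, the promise $\mathcal C_{k,n}$ has a $(c_1w^{k-1},n^{kJ})$-disguise with $J$ views, in which always $\mathrm{Fix}(u_j)\subseteq Z_j$. At most $n^{3kJw^{k-1}}$ functions occur as $r$ or as a decoy.*

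*Proof.* Set $\nu=gw$, $N=w^{k-1}$, and $b=8kgJ$. Let $M\ge2$ be given by Lemma 2 for $\beta=2b$, and set $c_0=1/(Mg)$. Split the cells into $J$ cubical blocks $Y_j$ of side $w$, numbered so that $l\in Z_j$ exactly when $c(l)\in Y_j$.

*Routes.* Call a cell $x$ a *terminal* if $\sum_ix_i\equiv0\pmod w$. The cell $o$ is a terminal. Every block contains $N$ terminals, and every axis-parallel line of cells contains $g$.

A *route* is a triple $(x,z,y)$, where the *source* $x$ and the *target* $y$ are terminals and $z$ is any cell. It walks from $x$ to $z$ and then from $z$ to $y$, each time correcting the coordinates in the order $1,\dots,k$. It thus has $2k$ straight legs, some possibly of length zero. For $i\le k$, we assign legs $i$ and $k+i$ to the lines
$$(z_1,\dots,z_{i-1},*,x_{i+1},\dots,x_k)\quad\text{and}\quad(y_1,\dots,y_{i-1},*,z_{i+1},\dots,z_k),$$
respectively.

A *system* is a set of routes with distinct sources and distinct targets, in which $o$ is not a target. It is *light* if, for each $i\le2k$, every line carries leg $i$ of at most $b$ routes. Subsets of light systems are light.

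*Adding routes.* We claim the following. Take a light system $\psi$, and add at most $J$ routes with prescribed endpoints so that the result is a system. If their intermediate cells are independent and uniform, then the result is light with probability at least $1/2$.

Consider leg $i\le k$ of a new route with source $x$. Its line is uniform among the $\nu^{i-1}$ lines in direction $i$ whose last coordinates are $x_{i+1},\dots,x_k$. A route of $\psi$ has leg $i$ on one of these lines only if its source has the same last coordinates. There are $g\nu^{i-1}$ such terminals. So these lines carry, on average, at most $g$ of the $i$-th legs of $\psi$. By Markov's inequality, the chosen line carries at least $b/2$ of them with probability at most $2g/b$.

The same bound holds for leg $k+i$. Its line is uniform among $\nu^{k-i}$ lines, and only $g\nu^{k-i}$ terminals can be targets with first coordinates $y_1,\dots,y_{i-1}$.

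A union bound over all new legs gives failure probability at most $J\cdot2k\cdot2g/b=1/2$. If there is no failure, every count that increases ends below $b/2+J\le b$. This proves the claim.

*The disguise.* Let $\Psi$ be the set of light systems in which exactly one terminal of each block is not a source. The set $\Psi$ is non-empty, since the claim lets us add routes one at a time.

Draw $\psi$ uniformly from $\Psi$, and let $a_j\in Y_j$ be the terminals that are not its sources. Exactly $J-1$ terminals other than $o$ are not its targets. A *$j$-completion* of $\psi$ is a system obtained by adding routes from the terminals $a_i$, $i\ne j$, to these $J-1$ terminals.

There are $C=(J-1)!\,\nu^{k(J-1)}$ such completions. By the claim, between $C/2$ and $C$ of them are light. Let the view $v_j$ be a uniformly random light $j$-completion of $\psi$.

Sending one unit along every route of a light system gives a flow bounded by $2b$. Let $r$ and $u_j$ be the functions that Lemma 2 assigns to the flows of $\psi$ and $v_j$.

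*Fixed-points.* In $v_j$, every terminal except $a_j$ is a source, and every terminal except $o$ is a target. The divergence of its flow at cell $x$ is therefore $\mathbf 1[x=o]-\mathbf 1[x=a_j]$. By Lemma 2*(ii)*, every fixed-point $l$ of $u_j$ has $c(l)=a_j$. Hence $\mathrm{Fix}(u_j)\subseteq Z_j$.

*Conditioning on a view.* Fix a value of $v_j$. The system $\psi$ is obtained from it by deleting, for each $i\ne j$, one of the $N$ routes with source in $Y_i$. Conversely, each of these $N^{J-1}$ deletions yields a member of $\Psi$ that has $v_j$ as a light $j$-completion. So the list in Definition 3*(ii)* has length at most $N^{J-1}+1\le n^{kJ}$.

By Bayes' rule, the conditional probability of each such system is inversely proportional to its number of light $j$-completions. These numbers lie in $[C/2,C]$. Each system thus has conditional probability at most $2/N^{J-1}$, and each route is deleted with probability at most $2/N$.

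For each leg index, one line in the relevant direction passes through a given cell. So at most $2kb$ routes of $v_j$ visit $c(l)$. If none of them is deleted, then $r(l)=u_j(l)$ by Lemma 2*(i)*. Therefore
$$\Pr[r(l)\ne u_j(l)\mid v_j]\le4kb/N,$$
and we take $c_1=1/(4kb)$.

Finally, a system assigns to each of the $JN$ terminals either no route or one of at most $\nu^{2k}$ routes. So there are at most $(\nu^{2k}+1)^{JN}\le n^{3kJN}$ systems. □

The first consequence is that a party who supplies only correct classes can decide where the outcome lands.

**Theorem 1 (Steering by Correct Classes).** *Fix $k,g\ge2$ and $\eta\in(0,1)$, and let $J=g^k$. There is $c>0$ such that the following holds for all sufficiently large $n$ and every $d\ge1$. There are a frame, a distribution $\mathcal D$, random dynamics $t$, and random classes $\mathcal T_1,\dots,\mathcal T_J$, admissible for $\mathcal C_{k,n}$, such that:*

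*(i) every $\mathcal T_j$ contains $t$, and $\log|\mathcal T_j|\le kJd\log n$;*

*(ii) for every learner that uses at most $c\,d\,n^{k-1}$ trials, with probability at least $1-\eta$ over $t$ and the classes, the following holds for all $j$ simultaneously. Given $\mathcal T_j$, the learner makes a correct forecast outside $Z_j$ with probability at most $\eta$, over training and a fresh state.*

*Proof.* Use Lemma 3 with $w=\lfloor c_0n\rfloor$, so that $Q=\Omega(n^{k-1})$, and use the product frame with $p=1$. For small $c$ and large $n$, the bound in (1) satisfies $\gamma\le\eta^2/J$.

A correct forecast outside $Z_j$ is not a fixed-point of the $j$-th decoy. By (1) and Markov's inequality, the conclusion fails for a given $j$ with probability at most $\eta/J$. A union bound over $j$ completes the proof. □

Thus, given $\mathcal T_j$, a learner with error $\varepsilon$ brings about an outcome in $Z_j$ with probability at least $1-\varepsilon-\eta$. The world is the same for every $j$. Such learners exist, since Proposition 1 needs only $O(d\log n/\varepsilon)$ trials.

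The theorem extends to real-valued forecasts. Replace each constructed function by its interpolation $\tilde r$, whose Lipschitz constant depends only on $k$. Count a forecast $x$ as correct if $\|\tilde r(x)-x\|_1<1$. Each announcement involves $2^k$ labels, so the proof of (1) applies with $2^k\gamma$ in place of $\gamma$. A correct forecast lies in a unit cube with a fixed vertex, so it is steered to within distance 1 of $Z_j$ in the maximum norm.

We can now determine the cost of each requirement in Definition 2.

**Theorem 2 (Costs of Impartiality and Unbiasedness).** *Fix $k\ge1$. There is a constant $C_k$ such that, for the promise $\mathcal C_{k,n}$ with $n\ge C_k$, $B\ge C_k\log n$, and $\varepsilon\le1/6$,*
$$m_{\rm acc}=\Theta\!\left(\frac B\varepsilon\right),\qquad m_{\rm imp}=\Theta\!\left(\frac{q}{\log q}\cdot\frac B\varepsilon\right),\qquad m_{\rm unb}=\Theta\!\left(\frac{n^k}{\log n}\cdot\frac B\varepsilon\right).$$
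*Here $q=n^{k-1}$ if $k\ge2$, and $q=\log n$ if $k=1$. The implied constants depend only on $k$.*

*Proof.* The first bound is Proposition 1. For each disguise below, we take $d=\lfloor B/\log\Delta\rfloor$. If $C_k$ is large enough, then $d\ge B/(2\log\Delta)$ and $Q\ge8$.

*Impartiality for $k\ge2$.* Lemma 3, with $g=2$ and $w=\lfloor c_0n\rfloor$, gives $Q=\Omega(n^{k-1})$ and $\log\Delta=O(\log n)$. The lower bound follows from Lemma 1.

For the upper bound we use the algorithm of Chen and Deng [2008]. It deterministically finds, with $O(n^{k-1})$ probes, a fixed-point of any member of $\mathcal C_{k,n}$ whose displacements lie in $\{0,\pm e_1,\dots,\pm e_k\}$. Any $r\in\mathcal C_{k,n}$ reduces to this form by keeping only the sign of the first non-zero coordinate of $r(l)-l$. This preserves both membership in $\mathcal C_{k,n}$ and the set of fixed-points. Now apply Proposition 2.

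*Impartiality for $k=1$.* If neither endpoint is fixed, bisect while keeping one label that moves up and one that moves down. These labels are never adjacent, so a fixed-point is found in $O(\log n)$ probes. Proposition 2 gives the upper bound.

For the lower bound, let $\lambda=\lfloor\log n\rfloor-1$. Draw $x\in\{0,\dots,2^\lambda-1\}$ and $i\in\{0,\dots,\lambda-1\}$ independently and uniformly. Let $y$ be $x$ with bit $i$ flipped. Take the views $v_1=x$ and $v_2=y$, and set
$$r(l)=l-\operatorname{sgn}\big((l-2x)(l-x-y)(l-2y)\big),\qquad u_j(l)=l-\operatorname{sgn}(l-2v_j).$$
All roots are integers in $[0,n]$, so these functions lie in $\mathcal C_{1,n}$. The two decoys have distinct unique fixed-points.

Given either view, $i$ is uniform and determines $r$. Moreover, $r(l)\ne u_j(l)$ implies $2^i\le|l-2v_j|\le2^{i+1}$, which holds for at most two values of $i$. This is a $(\lambda/2,\lambda+1)$-disguise, and Lemma 1 applies.

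*Unbiasedness.* The upper bound is Proposition 2. For the lower bound, let $u$ be the constant function with value $(n,\dots,n)$. Let $r$ agree with $u$, except that it also fixes one uniformly random label $a\ne(n,\dots,n)$. Both functions lie in $\mathcal C_{k,n}$. This is a $(|\mathcal L|-1,|\mathcal L|)$-disguise with a single constant view.

The uniform distribution on $\mathrm{Fix}(r)$ gives $a$ probability $1/2$. With $p=6\varepsilon$, unbiasedness and (1) yield $\varepsilon/2\ge p(1/2-\gamma)$. Hence $\gamma\ge1/4$, and $m\ge dQ/(48\varepsilon)$ as in Lemma 1. □

In terms of labels, impartiality costs a factor of order $|\mathcal L|^{1-1/k}/\log|\mathcal L|$ for $k\ge2$. So no exponent below 1 suffices in all dimensions. Logarithmic dependence is possible for an impartial learner exactly when $k=1$, and for an unbiased learner in no dimension.

The classes in Theorem 1 are small, but they are drawn from a large family. This is unavoidable. Forecasters who share a small superclass can be impartial by ignoring their own classes and using the shared one. Our last result shows that, up to a logarithmic factor, nothing improves on the better of this option and Proposition 2.

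**Theorem 3 (Shared Knowledge).** *Fix $k\ge2$. Suppose that the learner also receives a class $\mathcal U$, admissible for $\mathcal C_{k,n}$ and of size at most $2^\Lambda$. Suppose that Definition 2 is imposed only for classes $\mathcal T,\mathcal T'\subseteq\mathcal U$. There is a constant $C_k$ such that, for $n\ge C_k$, $\Lambda\ge B\ge C_k\log n$, and $\varepsilon\le1/6$, the worst-case number of trials needed for impartiality is*
$$\Omega\!\left(\frac{\min\{\Lambda,\;n^{k-1}B\}}{\varepsilon\log n}\right)\qquad\text{and}\qquad O\!\left(\frac{\min\{\Lambda,\;n^{k-1}B/\log n\}}{\varepsilon}\right).$$

*Proof.* For the upper bound, either use Theorem 2, or run the learner of Proposition 1 on $\mathcal U$. The output of the latter does not depend on $\mathcal T$.

For the lower bound, use Lemma 3 with $g=2$. Let $w_0$ be the least positive integer with $c_1w_0^{k-1}\ge8$, and set
$$d=\left\lfloor\frac{B}{3kJw_0^{k-1}\log n}\right\rfloor.$$
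Let $w$ be the largest integer such that $w\le c_0n$ and $3kJdw^{k-1}\log n\le\Lambda$. If $C_k$ is large enough, then $d\ge1$ and $w\ge w_0$.

Let $\mathcal U$ consist of all $d$-tuples of functions that occur in the disguise. This class is not random, it contains every $\mathcal T_j$, and it has size at most $2^\Lambda$. Also $d\log\Delta\le B$. The proof of Lemma 1 therefore applies, and gives $m=\Omega(dw^{k-1}/\varepsilon)$.

By the maximality of $w$, either $2w>c_0n$ or $3kJd(2w)^{k-1}\log n>\Lambda$. The bound follows in both cases. □

## 5 Conclusions

Under continuous responses, the number of labels has no bearing on how many trials it takes to forecast correctly from a finite class of models. It matters once the choice among correct forecasts must be independent of the forecaster's class. In every fixed dimension, that cost is attained up to a constant factor by committing in advance to a classical fixed-point algorithm. In two or more dimensions, there are worlds in which a learner with substantially fewer trials leaves the choice to whoever supplies its models.

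These are worst-case statements about trials. Our learners enumerate the class and may be slow. Our hard dynamics are given by tables, and the constant $M$ of Lemma 2 is not explicit. It remains open to find the dependence on a growing dimension, the tight rates under stochastic dynamics, and the cost of impartiality for monotone responses on multi-dimensional lattices.
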